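\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\um}{\mathbin{\bar{\cup}}}
\newcommand{\im}{\mathbin{\bar{\cap}}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\Ont}{\mathcal{O}}
\newcommand{\Not}{\bm{not}\ }
\newcommand{\HB}{\mathit{HB}}
\newcommand{\query}{\mathit{query}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\ws}{\models_{\sf DL}}
\newcommand{\bd}{\models_{\wedge\sf DL}}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\ALCOIF}{\mathcal{ALCOIF}}
\newcommand{\SHIF}{\mathcal{SHIF}}
\newcommand{\SHOIN}{\mathcal{SHOIN}}

\title{The Cost of Monotone Negation\\ in Description Logic Programs}
\author{Claude}
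\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A negated DL-atom whose inputs all use the constraint operator is monotone.
Killen and You built their reduct for the bound semantics of description logic programs on this observation.
We ask whether such literals can be replaced by ordinary positive recursion at polynomial cost.
The obstacle is that they compute the Boolean dual of an ontology query.

We give ground programs with one such literal, over ontologies with polynomial-time entailment of literals, for which every faithful and modular elimination of the constraint operator has size $2^{n^{\Omega(1)}}$, provided it keeps the ontology and uses only literals as inputs and queries.
This bound is unconditional.
If the ontology may be rewritten, the answer depends on the logic.
Within Boolean ontologies, polynomial size is possible if and only if $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.
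Within $\SHIF$ and $\SHOIN$, the operator can be eliminated from every ground program in polynomial time.
These results hold for both the bound semantics and Shen's strongly well-supported semantics.
\end{abstract}

\section{Introduction}
A description logic program (DL program)~\cite{eiter} is a logic program whose rule bodies may query an ontology.
Each query, called a DL-atom, first passes part of the program's state to the ontology.
The operators $\uplus$ and $\um$ pass on atoms that are true.
The constraint operator $\im$ passes on atoms that are false: $S\im p$ asserts $\neg S(t)$ when $p(t)$ is absent.
Programs without $\im$, which we call $\cup$-programs, are well understood.
The main semantics agree on them, and they embed into MKNF~\cite{motik} and default logic~\cite{wang}.

Killen and You~\cite{ky} recently introduced the bound semantics, a refinement of Shen's strongly well-supported semantics~\cite{shen}.
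Along the way they noticed that the two negations in $\Not DL[S\im p;Q](t)$ cancel, so that this literal is monotone in $p$.
They leave such literals in their reduct, and propose the resulting \emph{aligned-positive} programs as the counterpart of positive logic programs.
This suggests a question.
Is monotone negation just another way of writing positive recursion?
For a Boolean formula, De Morgan's laws say that it is.
Here, however, an ontology sits between the two negations.

The question bears on two open problems.
Wang et al.~\cite{wang,wangrr} remove $\im$ from nonmonotonic DL-atoms under the original semantics, without changing the ontology.
Killen and You propose extending this to the well-supported and bound semantics.
Wang et al.~\cite{wang} also embed DL programs into default logic, but under the strongly well-supported semantics their polynomial embedding requires that no nonmonotonic DL-atom is negated.

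We study translations of ground DL programs into $\cup$-programs.
As usual~\cite{janhunen}, a translation should be modular (rule by rule) and faithful (one-to-one on answer sets).
We show that
(1) under the bound semantics, a polynomial modular translation that keeps the ontology exists if answer sets may be duplicated;
(2) a modular translation that keeps the ontology, and uses only literals as inputs and queries, needs exponential size or exponential duplication, even for aligned-positive programs over tractable ontologies;
(3) within Boolean ontologies, rewriting the ontology allows a faithful modular translation of polynomial size exactly when $\mathrm{NP}\subseteq\mathrm{coNP/poly}$; and
(4) within $\SHIF$ and $\SHOIN$, the logics for which DL programs were defined, rewriting allows such a translation in polynomial time.

Result (2) rules out the direct extension of Wang et al.'s elimination.
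It rests on an explicit monotone function in P whose dual needs exponential monotone circuits, even with gates for the function itself.
Result (4) supplies the missing embedding into default logic, if the translation of a rule may read the ontology.

We first fix notation (Section~\ref{s:prelim}) and relate monotone negation to duality (\ref{s:why}).
We then treat translations that keep the ontology (\ref{s:keep}) and those that rewrite it (\ref{s:rewrite}).
A discussion of related work (\ref{s:discussion}) and the proofs (\ref{s:proofs}) follow.

\section{Preliminaries}\label{s:prelim}
An ontology $\Ont$ is a finite set of description logic axioms under first-order semantics~\cite{handbook}.
We use $\ALC$, which is contained in $\SHIF$, and $\ALCOIF$, which is contained in $\SHOIN$.
The latter extends $\ALC$ with nominals, inverse roles and concepts $({\le}1\,\rho)$.

A \emph{DL-atom} $\phi$ has the form $DL[S_1\,\mathrm{op}_1\,p_1,\dots,S_m\,\mathrm{op}_m\,p_m;Q](\bm t)$.
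Each input $S_i$ is a concept or role, $p_i$ is a program predicate of the same arity, $\mathrm{op}_i\in\{\uplus,\um,\im\}$, and $Q(\bm t)$ is a query.
We always write $\neg S\uplus p$ as $S\um p$.
A DL-atom is \emph{basic} if its inputs and its query are concept names, role names or their negations.

A \emph{DL program} $(\Ont,\Prog)$ has a finite set $\Prog$ of ground rules.
The head of a rule is an atom.
Its body consists of atoms and DL-atoms, each possibly under $\bm{not}$.
The program comes with a finite Herbrand base $\HB$ containing its atoms, and its size counts the symbols in $\Ont$, $\Prog$ and $\HB$.
An interpretation is a subset of $\HB$, and a \emph{range} is a pair $(E,I)$ of interpretations with $E\subseteq I$.
We identify a set of atoms with the corresponding set of facts.

\begin{definition}
For a DL-atom $\phi$ and an interpretation $F$, let
\begin{align*}
\query^\cup_\phi(F)&=\{S(\bm e)\mid S\uplus p\in\phi,\ p(\bm e)\in F\}\cup\{\neg S(\bm e)\mid S\um p\in\phi,\ p(\bm e)\in F\},\\
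\query^\cap_\phi(F)&=\{\neg S(\bm e)\mid S\im p\in\phi,\ p(\bm e)\in\HB\setminus F\},
\end{align*}
and let $\query_\phi(F)$ be their union.
We say that $\phi$ is true in $F$ if $\Ont\cup\query_\phi(F)\models Q(\bm t)$.
\end{definition}

\begin{definition}[\cite{shen,ky}]
For a body literal $\omega$, write $(E,I)\ws\omega$ if $\omega$ is true in every $F$ with $E\subseteq F\subseteq I$.
The relation $\bd$ agrees with $\ws$ on ordinary literals.
On DL-atoms, with $F$ ranging over the same sets,
\begin{align*}
(E,I)\bd\phi &\iff \textstyle\Ont\cup\bigcap_F\query_\phi(F)\models Q(\bm t),\\
(E,I)\bd\Not\phi &\iff \textstyle\Ont\cup\bigcup_F\query_\phi(F)\not\models Q(\bm t).
\end{align*}
\end{definition}

Under either relation, a literal that holds on a range holds on its subranges.
Killen and You~\cite[Proposition~3]{ky} show that
\begin{equation}\label{e:bounds}
\begin{aligned}
\textstyle\bigcap_F\query_\phi(F)&=\query^\cup_\phi(E)\cup\query^\cap_\phi(I)\cup\{\neg S(\bm e)\mid S\um p,\ S\im p\in\phi,\ p(\bm e)\in\HB\},\\
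\textstyle\bigcup_F\query_\phi(F)&=\query^\cup_\phi(I)\cup\query^\cap_\phi(E).
\end{aligned}
\end{equation}

\begin{definition}
Fix one of the two relations, and let $\Gamma(E,I)$ be the set of heads of rules whose body literals all hold on $(E,I)$.
Then $I$ is an \emph{answer set} if $I$ is the only $E\subseteq I$ with $\Gamma(E,I)\subseteq E$, that is, if $I$ is the least fixpoint of $\Gamma(\cdot,I)$.
The relation $\ws$ gives the (strongly) \emph{well-supported} semantics, and $\bd$ gives the \emph{bound} semantics.\footnote{This is the fixpoint definition of~\cite{ky}. Their reduct definition differs from it on $p(t)\leftarrow DL[S\um p,S\im p;\neg S](t)$, where only the fixpoint definition accepts $\{p(t)\}$. The two agree on the programs in our lower bounds.}
\end{definition}

In a $\cup$-program every DL-atom is monotone.
Both semantics then evaluate positive literals in $E$ and negative literals in $I$, and both give the strong answer sets of~\cite{eiter}.
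Explicitly, obtain $\Prog^I$ by deleting each rule with a negative literal that is false in $I$, and then deleting the remaining negative literals.
Then $I$ is an answer set iff it is the least model of $\Prog^I$.

A program is \emph{aligned-positive}~\cite{ky} if its positive DL-atoms use only $\uplus$ and $\um$, its negated DL-atoms use only $\im$, and no ordinary atom is negated.

We view a Boolean function as a function of a subset $X$ of a finite set $V$.
The \emph{dual} of $f$ is $f^*(X)=1-f(V\setminus X)$.
A \emph{monotone circuit} has AND and OR gates of arbitrary fan-in, where fan-in zero gives the constants.
Exchanging the two kinds of gate turns a circuit for $f$ into one for $f^*$.

\section{Monotone Negation}

\subsection{Motivation}\label{s:why}
We begin by saying what it means to eliminate $\im$.

\begin{definition}
A $\cup$-program $(\Ont',\Prog')$ \emph{simulates} $(\Ont,\Prog)$ if, for every set of facts $X\subseteq\HB$, the map $M\mapsto M\cap\HB$ sends the answer sets of $(\Ont',\Prog'\cup X)$ onto those of $(\Ont,\Prog\cup X)$.
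The simulation has \emph{multiplicity} $k$ if every answer set has at most $k$ preimages.
It is \emph{faithful} if $k=1$.
\end{definition}

A translation is \emph{modular} if it leaves facts unchanged and translates each other rule separately, given $\Ont$ and $\HB$, into rules and axioms.
A modular translation that preserves answer sets up to auxiliary atoms yields simulations.
Our lower bounds apply to all simulations, so they need modularity only with respect to facts.
They all use the following program.

\begin{definition}
For a finite set $V$, the aligned-positive program $\Pi_V$ consists of the rules
\[
h(t)\leftarrow\Not DL[\,S_z\im p_z\ (z\in V);\,Q](t),\qquad\qquad p_z(t)\leftarrow h(t)\quad(z\in V).
\]
Its Herbrand base consists of $h(t)$ and the atoms $p_z(t)$.
The concept name $Q$ does not occur in the ontology.
We identify $X\subseteq V$ with $\{p_z(t)\mid z\in X\}$.
Let $f_\Ont(X)=1$ iff $\Ont\cup\{\neg S_z(t)\mid z\in X\}$ is inconsistent.
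\end{definition}

\begin{example}
Let $\Ont=\{(S_1\sqcup S_2)(t),\,(S_3\sqcup S_4)(t)\}$, so that $f_\Ont=(x_1\wedge x_2)\vee(x_3\wedge x_4)$.
The first rule of $\Pi_V$ fires when the atoms derived so far satisfy the dual, $(x_1\vee x_2)\wedge(x_3\vee x_4)$.
With no facts, the only answer set is $\emptyset$.

Now replace $S_z\im p_z$ with $S_z\um\bar p_z$ and add $\bar p_z(t)\leftarrow\Not p_z(t)$, in the manner of Wang et al.
The new program also has the answer set $\HB$, in which $h(t)$ and the atoms $p_z(t)$ support each other in a cycle.
\end{example}

A correct simulation has to compute the dual by positive recursion.
Its negative literals only select among at most $k$ positive programs.

\begin{lemma}\label{l:extract}
Under either semantics, $\HB$ is an answer set of $(\Ont,\Pi_V\cup X)$ iff $f^*_\Ont(X)=1$.
Suppose that $(\Ont',\Prog')$ simulates $(\Ont,\Pi_V)$ with multiplicity $k$.
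Let $\mathcal M$ be the set of answer sets of $(\Ont',\Prog'\cup V)$ that contain $\HB$.
Then $|\mathcal M|\le k$, and for all $X\subseteq V$,
\[
f^*_\Ont(X)=1\iff\text{some $M\in\mathcal M$ is contained in the least model of $\Prog'^M\cup X$.}
\]
\end{lemma}

If multiplicity is no concern, the dual can be avoided.
The program guesses a set of atoms that suffices to make the negated DL-atom true, and then waits for these atoms to be derived.

\begin{proposition}\label{p:guess}
Under the bound semantics, a polynomial-time modular translation maps every $\Prog$ to rules $\Prog'$ without $\im$ such that $(\Ont,\Prog')$ simulates $(\Ont,\Prog)$ for every $\Ont$.
It maps basic DL-atoms to basic DL-atoms.
It is faithful if no negated DL-atom of $\Prog$ contains $\im$.
\end{proposition}

This translation does not look at the ontology, and it may duplicate an answer set exponentially often.
Every translation that ignores the ontology pays such a price, whatever queries it asks.

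\begin{proposition}\label{p:blind}
Let $|V|=2n$.
Let $\Prog'$ be a set of rules without $\im$ that has $s$ DL-atoms, not necessarily basic.
Suppose that $(\Ont,\Prog')$ simulates $(\Ont,\Pi_V)$ with multiplicity $k$ whenever $\Ont$ consists of at most $n+1$ assertions of the form $(S_{z_1}\sqcup\dots\sqcup S_{z_j})(t)$.
Then $ks\ge2^n$.
\end{proposition}

\subsection{Keeping the Ontology}\label{s:keep}
Proposition~\ref{p:blind} leaves room for a translation that inspects the ontology.
We now rule this out as well, however much time the translation takes.

A function of high monotone complexity is not enough for this purpose.
The functions $f_\Ont$ and $f^*_\Ont$ have the same monotone complexity, and the simulating program evaluates $f_\Ont$ with a single DL-atom.
We need a measure that tells a function from its dual, so we count AND gates separately.

\begin{definition}
Let $q$ be a prime, $b=\lfloor q^{1/4}\rfloor$ and $V=\mathbb F_q^2$.
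A \emph{curve} is the graph of a polynomial over $\mathbb F_q$ of degree less than $2b$.
Let $f_q(X)=1$ iff $|X|\ge q^2/(8b)$ or $X$ contains a curve.
\end{definition}

Without the threshold, this is Andreev's function~\cite{andreev}.
The threshold brings it within reach of Sudan's list decoder~\cite{sudan}.

\begin{lemma}\label{l:easy}
The function $f_q$ is computable in time polynomial in $q$.
\end{lemma}

The obvious circuit for $f_q$ has polynomially many OR gates and about $q^{2b}$ AND gates, one for each curve.
The two counts cannot be exchanged.

\begin{lemma}\label{l:trade}
For all large $q$, every monotone circuit for $f_q$ has at least $2^b$ AND gates or at least $2^{\sqrt q/200}$ gates in total.
\end{lemma}

A small monotone circuit for $f_q^*$ with $f_q$-gates would contradict this lemma.
Expanding the $f_q$-gates and dualizing would give a circuit for $f_q$ with few AND gates, and its total size would grow only by a factor of about $q^{2b}=2^{o(\sqrt q)}$.

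It remains to store $f_q$ in an ontology so that the program cannot reach the intermediate values of the computation.
By Lemma~\ref{l:easy} and the usual encoding of circuits, there is a Boolean concept $C_q$ of size $q^{O(1)}$, over names $B_z$ and auxiliary names, with the following property.
An assignment to the $B_z$ extends to one satisfying $C_q$ iff $f_q(\{z\mid B_z\text{ is true}\})=0$.
We place $C_q$ on an anonymous element:
\[
\Ont_q=\{(\exists\rho.C_q)(t)\}\cup\{(S_z\sqcup\forall\rho.B_z)(t)\mid z\in V\}.
\]

\begin{lemma}\label{l:onto}
Let $\Lambda$ be a finite set of possibly negated assertions of concept and role names.
Then $\Ont_q\cup\Lambda$ is inconsistent iff
(a) $\Lambda$ contains an assertion and its negation,
(b) $\Lambda$ contains $\neg S_z(t)$, $\rho(t,c)$ and $\neg B_z(c)$ for some $z$ and $c$, or
(c) $f_q(\{z\mid\neg S_z(t)\in\Lambda\})=1$.
\end{lemma}

In particular $f_{\Ont_q}=f_q$, and we obtain the lower bound.

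\begin{theorem}\label{t:lower}
The aligned-positive program $(\Ont_q,\Pi_V)$ has size $q^{O(1)}$, and basic DL-atoms over its $\ALC$ ontology can be evaluated in polynomial time.
Suppose that a $\cup$-program $(\Ont_q,\Prog')$ with only basic DL-atoms simulates it with multiplicity $k$, under either semantics.
If $\Prog'$ has $s$ symbols, then $ks\ge2^{\Omega(q^{1/4})}$.
\end{theorem}

A $\cup$-program without negation has a single answer set, so $k=1$ for such a program.
Over the same ontology and with basic DL-atoms, aligned-positive programs are therefore exponentially more succinct than negation-free $\cup$-programs.
We restrict to basic DL-atoms because a complex query can carry axioms of its own, which amounts to rewriting the ontology.

\subsection{Rewriting the Ontology}\label{s:rewrite}
A translation that may replace the ontology can try to build the dual into it.
The next lemma turns the usual hardness results into ontologies whose input is supplied by a DL-atom.
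An ontology or a program is \emph{Boolean} if all its axioms, inputs and queries are built from concept names with $\sqcap$, $\sqcup$ and $\neg$.

\begin{lemma}\label{l:gate}
Let $(\mathcal C,\mathcal L)$ be (NP, Boolean), (ExpTime, $\ALC$) or (NExpTime, $\ALCOIF$), and let $K\in\mathcal C$ be a set of pairs of strings.
Given $y$ and $m$, one can compute in time polynomial in $|y|+m$ an $\mathcal L$-ontology $U$, with concept names $G,T_1,\dots,T_m$, that has two properties.
\begin{enumerate}
\item Every interpretation in which the concept names of $U$ are empty is a model of $U$.
\item For every partial assignment $\pi$ to $m$ bits, the ontology
\[U\cup\{G(t)\}\cup\{T_i(t)\mid\pi(i)=1\}\cup\{\neg T_i(t)\mid\pi(i)=0\}\]
is consistent iff $(y,w)\in K$ for some completion $w\in\{0,1\}^m$ of $\pi$.
\end{enumerate}
\end{lemma}

We would like to take for $K$ the ranges on which a body literal fails.
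For $\SHIF$ this works at once, because ExpTime is closed under complement.
For $\SHOIN$ it appears to require $\mathrm{NExpTime}=\mathrm{coNExpTime}$, since $\Not\phi$ fails when a query \emph{is} entailed.

The way out is a census.
Suppose we know how many of the possible inputs of $\phi$ do not entail its query.
A nondeterministic machine can guess and verify all of them, and then it knows that the other inputs do entail the query.
The number has polynomially many bits.
The translation need not compute it, because the translated program can find it by binary search with stratified negation.

\begin{theorem}\label{t:upper}
Under either semantics, there is a faithful, modular, polynomial-time translation
\begin{enumerate}
\item of DL programs over $\SHIF$ into $\cup$-programs over $\ALC$, and
\item of DL programs over $\SHOIN$ into $\cup$-programs over $\ALCOIF$.
\end{enumerate}
The translation replaces the ontology by a consistent one and produces only basic DL-atoms.
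\end{theorem}

Wang et al.~\cite{wang} give a polynomial, faithful and modular embedding of $\cup$-programs over these logics into default logic.
Composing the two translations gives the following.

\begin{corollary}\label{c:default}
Under either semantics, ground DL programs over $\SHIF$ or $\SHOIN$ have a polynomial and faithful embedding into default logic that is modular given $\Ont$ and $\HB$.
\end{corollary}

A logic whose consistency problem is in NP cannot guess an exponentially long list.
For Boolean programs, the existence of a small translation is equivalent to a standard open question.

\begin{theorem}\label{t:np}
Under either semantics, every Boolean DL program has a faithful simulation of polynomial size by a Boolean $\cup$-program iff $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.
If the inclusion holds, the simulations come from a modular translation.
The inclusion already follows if the programs $\Pi_V$ over Boolean ontologies have simulations of polynomial size and polynomial multiplicity in a logic where non-entailment is in NP.
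\end{theorem}

\section{Discussion}\label{s:discussion}
Killen and You keep monotone negated DL-atoms in their reduct on semantic grounds.
Theorem~\ref{t:lower} adds a computational reason: over the same ontology, no small set of rules with basic $\cup$-atoms can faithfully take their place.
Proposition~\ref{p:guess} shows that, under the bound semantics, negated DL-atoms containing $\im$ are the only obstacle.
Its treatment of positive DL-atoms adapts the complement predicates of Wang et al.~\cite{wang}.

Killen and You also ask about hybrid MKNF.
Motik and Rosati~\cite[Theorem~7.6]{motik} translate $\cup$-programs into MKNF preserving consistency, and Wang et al.~\cite{wang} report that the correspondence is one-to-one.
That translation can be applied after Theorem~\ref{t:upper} or, for the bound semantics and with duplicated answer sets, after Proposition~\ref{p:guess}.

Our tools have well-known sources.
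Lemma~\ref{l:trade} uses Razborov's approximation method~\cite{razborov}, which was applied to Andreev's function in~\cite{andreev,ab}.
Our version uses spread distributions and robust sunflowers, following~\cite{rossman,alwz,ckr}.
Charging the two kinds of error to the two kinds of gate goes back at least to~\cite{am,jukna}.
Functions in P with exponential monotone complexity have been known since Tardos~\cite{tardos}, and matching is now among them~\cite{matching}.
Those bounds do not by themselves cover circuits with gates for the dual function, which is what we need.
Gottlob et al.~\cite{price} used monotone circuits to bound the size of query rewritings.
The census is the argument behind the collapse of the strong exponential hierarchy~\cite{hemachandra} and the folklore inclusion $\mathrm{coNExpTime}\subseteq\mathrm{NExpTime/poly}$.
The advice argument for Theorem~\ref{t:np} follows the pattern of~\cite{cadoli}.

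The results have limits.
They concern ground programs, and the translations depend on the Herbrand base.
Those of Theorem~\ref{t:upper} encode generic reductions and are not meant for implementation.
The ontologies $\Ont_q$ are tractable but artificial, and we claim no lower bound for $\mathcal{EL}$ or DL-Lite.
We have not optimized the exponent in Theorem~\ref{t:lower}.

\section{Proofs}\label{s:proofs}

\begin{proof}[Proof of Lemma~\ref{l:extract}]
The DL-atom of $\Pi_V$ passes its largest input at the lower end of a range.
So under both relations, its negation holds on $(E,\HB)$ iff $f_\Ont^*(E\cap V)=1$.
If $f^*_\Ont(X)=1$, every $E$ with $\Gamma(E,\HB)\subseteq E$ contains $X$, hence $h(t)$, hence all of $\HB$.
If $f^*_\Ont(X)=0$, then $E=X$ is a proper subset with this property.
This proves the first claim.

Every member of $\mathcal M$ is a preimage of $\HB$, so $|\mathcal M|\le k$.
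By the first claim, $f^*_\Ont(X)=1$ iff $\Prog'\cup X$ has an answer set $M\supseteq\HB$.
Such an $M$ is the least model of $\Prog'^M\cup X$ and contains $V$.
It is thus also the least model of $\Prog'^M\cup V$, so $M\in\mathcal M$.
Conversely, each $M\in\mathcal M$ is a model of $\Prog'^M\cup X$.
If it is contained in the least model, it is an answer set of $\Prog'\cup X$.
\end{proof}

Both of our translations are verified with the following lemma.

\begin{lemma}\label{l:aux}
Let a $\cup$-program have rules $\mathcal A\cup\mathcal R$, where the heads of $\mathcal R$ lie in $\HB$ and those of $\mathcal A$ do not.
Let $M$ be an interpretation and $I=M\cap\HB$.
For $E\subseteq I$, let $\cl_M(E)$ be the least model of $\mathcal A^M\cup E$.
Let $\Gamma_M(E)$ be the set of heads of rules of $\mathcal R^M$ whose bodies are true in $\cl_M(E)$.
Then $M$ is an answer set iff $M=\cl_M(I)$ and $I$ is the only $E\subseteq I$ with $\Gamma_M(E)\subseteq E$.
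\end{lemma}
\begin{proof}
We have $\cl_M(E)\cap\HB=E$.
So $\cl_M(E)$ is a model of $(\mathcal A\cup\mathcal R)^M$ iff $\Gamma_M(E)\subseteq E$.
If $N\subseteq M$ is any model, then $\cl_M(N\cap\HB)$ is contained in $N$, and it is a model because bodies are monotone.
Hence a least model contained in $M$ must be $\cl_M(E)$ for the least $E\subseteq I$ with $\Gamma_M(E)\subseteq E$.
Both directions follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:guess}]
Treat each occurrence of a DL-atom $\phi$ that contains $\im$ separately, with its own fresh predicates.
Let $D$ be the set of $p(\bm e)\in\HB$ such that $\im p$ occurs in $\phi$.
For $a=p(\bm e)$, write $\bar a$, $\hat a$, $\check a$ for $\bar p(\bm e)$, $\hat p(\bm e)$, $\check p(\bm e)$.

Obtain $\phi^+$ by replacing each $S\im p$ with $S\um\bar p$, and add the rules $\bar a\leftarrow\Not a$ for $a\in D$.
Whenever $S\um p$ and $S\im p$ both occur in $\phi$, also give $\phi^+$ the input $S\um p^\circ$, and add a fact $p^\circ(\bm e)$ for each $p(\bm e)\in\HB$.
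Replace a positive occurrence of $\phi$ with $\phi^+$.

For a negative occurrence, also obtain $\phi^-$ from $\phi$ by replacing each $S\im p$ with $S\um\check p$.
Replace $\Not\phi$ with a fresh atom $\mathit{ok}$, and add
\begin{gather*}
\hat a\leftarrow\Not\check a,\qquad \check a\leftarrow\Not\hat a,\qquad \mathit{ok}_a\leftarrow a,\qquad \mathit{ok}_a\leftarrow\check a\qquad(a\in D),\\
\mathit{ok}\leftarrow\{\mathit{ok}_a\mid a\in D\},\ \Not\phi^-,\qquad\qquad \mathit{bad}\leftarrow\Not\mathit{bad},\ \Not\mathit{ok},\ \Not\phi^+ .
\end{gather*}
Facts are unchanged, so it suffices to compare the answer sets of an arbitrary program and its translation.
We apply Lemma~\ref{l:aux}, with $\mathcal A$ the added rules.

An interpretation $M$ with $M=\cl_M(I)$ is determined by $I$ and one set $J=\{a\mid\hat a\in M\}$ for each negative occurrence.
The rule for $\mathit{bad}$ admits exactly those choices for which $\mathit{ok}\in M$ whenever $\phi$ is false in $I$.
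By~\eqref{e:bounds}, $\phi^+$ is true in $\cl_M(E)$ iff $(E,I)\bd\phi$.
Moreover,
\[
\mathit{ok}\in\cl_M(E)\iff J\subseteq E\ \text{ and }\ \Ont\cup\query^\cup_\phi(I)\cup\query^\cap_\phi(J)\not\models Q(\bm t),
\]
which implies $(E,I)\bd\Not\phi$.
Thus $\Gamma_M(E)\subseteq\Gamma(E,I)$, with equality for $E=I$.
If $M$ is an answer set, it follows that $I$ is one.

Conversely, let $I$ be an answer set with stages $E_0=\emptyset$ and $E_{i+1}=\Gamma(E_i,I)$.
For each negative occurrence, choose $J=E_i\cap D$ for the least $i$ with $(E_i,I)\bd\Not\phi$, and $J=\emptyset$ if there is none.
This choice is admitted, and $\Gamma_M(E_i)=E_{i+1}$ for all $i$.
So the resulting $M$ is an answer set.
Without negative occurrences there is nothing to choose, and $M$ is unique.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:blind}]
Let $V=\{1,\dots,n\}\times\{0,1\}$ and $\Ont=\{(S_{i,0}\sqcup S_{i,1})(t)\mid i\le n\}$.
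For $\sigma\in\{0,1\}^n$, let $X_\sigma=\{(i,\sigma_i)\mid i\le n\}$ and $\gamma_\sigma=(\bigsqcup_{z\notin X_\sigma}S_z)(t)$.
Each model of $\Ont$ violates at most one $\gamma_\sigma$.

Take $\mathcal M$ from Lemma~\ref{l:extract} for $\Ont$.
For each $M\in\mathcal M$ and each DL-atom of $\Prog'$ that is false in $M$, choose a model of $\Ont$ that witnesses the non-entailment.
If $ks<2^n$, some $\gamma_\sigma$ holds in all the chosen models.
Put $\Ont_\sigma=\Ont\cup\{\gamma_\sigma\}$.
In each $M\in\mathcal M$, every DL-atom has the same value over $\Ont$ and over $\Ont_\sigma$.

Since $f^*_\Ont(X_\sigma)=1$, some $M\in\mathcal M$ is the least model of $\Prog'^M\cup X_\sigma$ over $\Ont$.
Over $\Ont_\sigma$ the reduct is the same, and $M$ is still a model.
It is still the least one, because every model of these positive rules over $\Ont_\sigma$ is a model over $\Ont$.
Hence $\HB$ is an answer set of $(\Ont_\sigma,\Pi_V\cup X_\sigma)$.
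This contradicts $f^*_{\Ont_\sigma}(X_\sigma)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:easy}]
This is Sudan's argument.
We may assume $|X|<q^2/(8b)$.
There are more than $|X|$ monomials $u^iv^j$ with $i<q/2$ and $j<q/(4b)$.
Linear algebra gives a nonzero combination $\Phi(u,v)$ of them that vanishes on $X$.
If $X$ contains the curve of $g$, then $\Phi(u,g(u))$ has $q$ roots and degree less than $q$.
It is therefore zero, and $v-g(u)$ divides $\Phi$.
Factor $\Phi$ in time polynomial in $q$~\cite{lenstra} and test each factor of this form.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:trade}]
Let $\bm X\subseteq V$ contain each point independently with probability $\delta=1/(32b)$.
Put $L=\lfloor q/(128b^2)\rfloor$ and $\varepsilon=2^{-L}$.

\emph{Step 1: spread sets.}
Let $T$ be a random subset of $V$ with $|T|\le b$ and $\Pr[Z\subseteq T]\le(2/q)^{|Z|}$ for all $Z$.
We claim that $\bm X$ contains some possible value of $T$ with probability at least $1-\varepsilon$.

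Let $\bm X_0$ contain each point independently with probability $\delta_0=4b/q$.
Let $W=\mathbb E_T\big[\delta_0^{-|T|}\,\mathbf 1(T\subseteq\bm X_0)\big]$, so that $\mathbb E W=1$.
With $T'$ an independent copy of $T$,
\[
\mathbb E W^2=\mathbb E\,\delta_0^{-|T\cap T'|}\le\mathbb E_T\sum_{Z\subseteq T}\Big(\frac{2}{q\delta_0}\Big)^{|Z|}\le\Big(1+\frac1{2b}\Big)^b<2 .
\]
By Cauchy--Schwarz, $\Pr[W>0]\ge1/2$.
Since $L\delta_0\le\delta$, the set $\bm X$ can be coupled to contain $L$ independent copies of $\bm X_0$.
The claim follows.

\emph{Step 2: approximation.}
Take a monotone circuit for $f_q$ with $N$ nodes, counting inputs, and fewer than $2^b$ AND gates.
We assign to each node a family of sets of size at most $b$, called its \emph{terms}.
A node \emph{accepts} a set if the set contains one of its terms.
A set $Y$ with $|Y|\le b$ \emph{nearly implies} a node if the node accepts $\bm X\cup Y$ with probability at least $1-\varepsilon$.
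The terms are defined from the inputs upward.
\begin{itemize}
\item The input $z$ has the single term $\{z\}$.
\item An OR gate has all the terms of its children.
\item An AND gate has as terms all sets that nearly imply each of its children.
\end{itemize}

\emph{Step 3: curves.}
Fix an AND gate.
Let $\mathcal B$ be the set of curves that all its children accept but the gate does not.
We show that $\mathcal B$ contains at most a $2^{-b}$ fraction of the $q^{2b}$ curves.

Assume $\mathcal B\neq\emptyset$ and let $\kappa$ be uniform in $\mathcal B$.
Choose $Y$ of maximum size subject to $|Y|\le2b$ and $\Pr[Y\subseteq\kappa]\ge(2/q)^{|Y|}$.
The empty set meets these conditions, so $Y$ exists.
By interpolation, at most $q^{2b-|Y|}$ curves contain $Y$.
Hence $|\mathcal B|\le2^{-|Y|}q^{2b}$, and it suffices to show $|Y|>b$.

Suppose $|Y|\le b$ and condition on $Y\subseteq\kappa$.
By maximality, every $Z$ disjoint from $Y$ with $|Z|\le b$ now lies in $\kappa$ with probability at most $(2/q)^{|Z|}$.
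For a given child, choose one of its terms $T(\kappa)\subseteq\kappa$ for each $\kappa$.
Step~1 applies to $T(\kappa)\setminus Y$ and shows that $Y$ nearly implies the child.
As this holds for every child, $Y$ is a term of the gate.
But some curve in $\mathcal B$ contains $Y$, a contradiction.

There are fewer than $2^b$ AND gates, so some curve lies in none of the sets $\mathcal B$.
By induction, every node that is true on this curve accepts it.
In particular the output node has a term $Y_0$.

\emph{Step 4: random sets.}
Call $X$ \emph{bad} if some $Y\subseteq X$ nearly implies a node that does not accept $X$.
A fixed node and a fixed $Y$ make $\bm X$ bad with probability at most $\varepsilon$.
So $\Pr[\bm X\text{ is bad}]\le N(q^2+1)^b\varepsilon$.
If $X$ is not bad, then by induction every node that accepts $X$ is true on $X$.
Thus every $X\supseteq Y_0$ with $f_q(X)=0$ is bad.

The event $Y_0\subseteq\bm X$ has probability at least $\delta^b$.
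Condition on it.
The expected size of $\bm X$ is at most $b+q^2/(32b)$, so by Markov's inequality $\bm X$ reaches the threshold with probability at most $1/4+o(1)$.
It contains a curve with probability at most $q^{2b}\delta^{q-b}=o(1)$.
For large $q$ we get $\Pr[\bm X\text{ is bad}]\ge\delta^b/2$.
Therefore
\[
N\ge\frac{2^L\delta^b}{2(q^2+1)^b}\ge2^{\sqrt q/128-O(q^{1/4}\log q)} .
\]
Only $q^2$ nodes are inputs, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:onto}]
Let $X=\{z\mid\neg S_z(t)\in\Lambda\}$.
Conditions (a) and (b) clearly give inconsistency.
In any model, $t$ has a $\rho$-successor that satisfies $C_q$ and every $B_z$ with $z\in X$.
As $f_q$ is monotone, this is impossible under (c).

Suppose that all three conditions fail.
Take as domain the named individuals and one new element $x$.
On named individuals, make a concept name true unless $\Lambda$ denies it.
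Make true the role assertions in $\Lambda$ and $\rho(t,x)$, and no others.
At $x$, make $B_z$ true exactly for $z\in X$, and choose the auxiliary names to satisfy $C_q$.
This is possible because (c) fails.
The interpretation satisfies $\Lambda$ because (a) fails.
For $z\notin X$ it satisfies $S_z(t)$.
For $z\in X$ it satisfies $(\forall\rho.B_z)(t)$ because (b) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
A basic DL-atom $\phi$ is true in $E$ iff $\Ont_q\cup\Lambda$ is inconsistent, where $\Lambda$ consists of $\query_\phi(E)$ and the complement of the query.
Lemmas~\ref{l:easy} and~\ref{l:onto} give the first statement.

Take $\mathcal M$ from Lemma~\ref{l:extract} and fix $M\in\mathcal M$.
Starting from $X$, the least model of $\Prog'^M\cup X$ is reached within $s$ rounds of rule application.
Only the rule heads and the atoms of $V$ can be true in it or in $M$.
We unroll these rounds into a monotone circuit with input $X$.
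Each round has an OR gate for each such atom, an AND gate for each rule, and a subcircuit for each DL-atom.

The subcircuit follows Lemma~\ref{l:onto}.
Only $(s+q)^{O(1)}$ literals can occur in $\Lambda$, and the presence of each is a constant or an OR of atoms.
Conditions (a) and (b) take $(s+q)^{O(1)}$ gates.
Condition (c) takes $q^{O(1)}$ gates for the threshold, one AND gate for each curve, and one more OR gate.

Now take the AND of the atoms of $M$ after the last round, and the OR over all $M\in\mathcal M$.
By Lemma~\ref{l:extract}, the result computes $f_q^*$.
For an absolute constant $c$, it has at most $k(s+q)^c$ OR gates and at most $k(s+q)^cq^{2b}$ gates in total.
Exchange AND and OR, and apply Lemma~\ref{l:trade}.
For large $q$ this gives
\[
k(s+q)^c\ge\min\{2^b,\ 2^{\sqrt q/200}q^{-2b}\}=2^b ,
\]
so $ks\ge2^{\Omega(q^{1/4})}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gate}]
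For NP, let $U=\{G\sqsubseteq C_0\}$.
Here the Boolean concept $C_0$ describes an accepting evaluation of a verifier circuit for $K$, with $y$ fixed and $w$ given by the $T_i$.

For the other cases, satisfiability of a concept name with respect to a TBox is ExpTime-hard for $\ALC$~\cite{handbook} and NExpTime-hard for $\ALCOIF$~\cite{tobies,lutz}.
So from $(y,w)$ we can compute in polynomial time a TBox $\mathcal T_w$ such that $(y,w)\in K$ iff the name $A_0$ is satisfiable with respect to $\mathcal T_w$.
By naming subconcepts, we may assume that each axiom is an inclusion with at most one concept constructor.
By renaming, we may assume that all $\mathcal T_w$ with $w\in\{0,1\}^m$ use one signature $\Sigma$ of polynomial size, not containing $t$.
There are polynomially many such axioms $\alpha$ over $\Sigma$.

Build a circuit of polynomial size that computes from $w$ all the bits ``$\alpha\in\mathcal T_w$''.
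Let the Boolean concept $C_0$ describe its correct evaluations, using fresh names $T_i$ for the inputs and $Y_\alpha$ for the outputs.
With a fresh role $u$ and fresh names $G$ and $Z_\alpha$, let $U$ consist of
\begin{gather*}
G\sqsubseteq C_0\sqcap\exists u.A_0,\qquad G\sqsubseteq\exists u.\{o\},\qquad G\sqcap Y_\alpha\sqsubseteq\forall u.Z_\alpha,\\
Z_\alpha\sqsubseteq\forall\rho.Z_\alpha,\qquad Z_\alpha\sqcap C\sqsubseteq D .
\end{gather*}
Here $\alpha=(C\sqsubseteq D)$ ranges over the possible axioms, $o$ over the individuals of $\Sigma$, and $\rho$ over the roles of $\Sigma$ and their inverses.
For $\ALC$, omit nominals and inverses.
Property~1 is immediate.

For property~2, take a model and read a completion $w$ of $\pi$ off the $T_i$ at $t$.
Restrict the model to the elements reachable from $u$-successors of $t$ along the roles $\rho$.
This part contains all nominals and an element of $A_0$, and restricting to it preserves membership in $\Sigma$-concepts.
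All its elements satisfy $Z_\alpha$ for every $\alpha\in\mathcal T_w$.
It is therefore a model of $\mathcal T_w$, and $(y,w)\in K$.

Conversely, let $w$ complete $\pi$, and take a model of $\mathcal T_w$ with $A_0$ nonempty.
Add $t$ as a new element, with a $u$-edge to every old element.
Let $G=\{t\}$ and evaluate the circuit on $w$ at $t$.
Let $Z_\alpha$ be the old domain if $\alpha\in\mathcal T_w$, and empty otherwise.
This satisfies $U$ and the assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Non-entailment of DL-queries is in ExpTime for $\SHIF$ and in NExpTime for $\SHOIN$~\cite{eiter,wang}.
Each occurrence $\omega$ of $\phi$ or $\Not\phi$ is translated with its own fresh symbols, using $y=(\Ont,\HB,\omega)$.
The new ontology is the union of the ontologies $U$ used below, which have disjoint signatures.
It is consistent by property~1 of Lemma~\ref{l:gate}.

\emph{Tests.}
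Add the fact $\mathit{on}(t)$.
A \emph{test for $K$} is a DL-atom $DL[G\uplus\mathit{on},\dots;Q'](t)$, where $Q'$ is fresh and $G$ belongs to the ontology for $K$ and $y$.
In a test, a predicate $v$ \emph{sets bit $i$} to $1$ through the input $T_i\uplus v$, or to $0$ through $T_i\um v$.
By property~1, the other ontologies in the union do not affect the test.
By property~2, if no bit is set both ways, the test is true iff no completion $w$ of the bits that are set has $(y,w)\in K$.

\emph{The case of $\SHIF$.}
Let $w$ encode two subsets $E',I'$ of $\HB$ by their characteristic vectors.
Let $(y,w)\in K$ iff $(E',I')$ is a range on which $\omega$ fails.
This takes at most exponentially many entailment checks, so $K$ is in ExpTime.
For $a\in\HB$, add
\[
\mathit{in}_a(t)\leftarrow a,\qquad\qquad\mathit{out}_a(t)\leftarrow\Not a .
\]
Replace $\omega$ with the test for $K$ in which $\mathit{in}_a$ sets the bit ``$a\in E'$'' to $1$ and $\mathit{out}_a$ sets the bit ``$a\in I'$'' to $0$.

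Apply Lemma~\ref{l:aux}, with $\mathcal A$ the added rules.
For each $I$, exactly one $M$ has $M\cap\HB=I$ and $M=\cl_M(I)$.
In $\cl_M(E)$, the completions that encode ranges are exactly the subranges of $(E,I)$.
The test is true iff $\omega$ holds on all of them, that is, iff $\omega$ holds on $(E,I)$.
Hence $\Gamma_M(E)=\Gamma(E,I)$, and the answer sets correspond one-to-one.
Facts are unchanged, so this is a faithful simulation.

\emph{The case of $\SHOIN$.}
Let $\Lambda_\phi=\query^\cup_\phi(\HB)\cup\query^\cap_\phi(\emptyset)$ and $\ell=|\Lambda_\phi|$.
Call $\Lambda\subseteq\Lambda_\phi$ \emph{open} if $\Ont\cup\Lambda\not\models Q(\bm t)$.
Let $\nu\le2^\ell$ be the number of open sets, written with bits $\ell,\dots,0$.
Given the list of open sets, an exponential-time procedure decides from the definition whether $\omega$ holds on a range.
For numbers $n$ of $\ell+1$ bits, define two sets.
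\begin{itemize}
\item $(y,n)\in K_1$ iff there are at least $n$ open sets.
\item $(y,(n,E',I'))\in K_2$ iff $(E',I')$ is a range and there is a list of $n$ distinct open sets on which the procedure reports that $\omega$ fails on $(E',I')$.
\end{itemize}
Both are in NExpTime: guess the list, and guess an accepting computation for each member.
For $n=\nu$, the list must consist of all open sets.
So $(y,(\nu,E',I'))\in K_2$ iff $(E',I')$ is a range on which $\omega$ fails.

Keep the rules for $\mathit{in}_a$ and $\mathit{out}_a$, and for $j=\ell,\dots,0$ add
\[
\mathit{zero}_j(t)\leftarrow\theta_j,\qquad\qquad\mathit{one}_j(t)\leftarrow\Not\mathit{zero}_j(t).
\]
Here $\theta_j$ is the test for $K_1$ in which $\mathit{on}$ sets bit $j$ to $1$ and, for each $i>j$, the predicates $\mathit{zero}_i$ and $\mathit{one}_i$ set bit $i$ to $0$ and $1$ respectively.
Suppose that the bits above $j$ are set to those of $\nu$.
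Then $\theta_j$ is true iff every completion exceeds $\nu$, which holds iff bit $j$ of $\nu$ is $0$.

By downward induction on $j$, every $M$ with $M=\cl_M(I)$ contains exactly those atoms $\mathit{zero}_j(t)$ and $\mathit{one}_j(t)$ that spell $\nu$.
The same induction shows that, for $M$ of this form, these atoms are derived in every $\cl_M(E)$.
So again there is exactly one such $M$ for each $I$.

Replace $\omega$ with the test for $K_2$ in which the predicates $\mathit{zero}_j$ and $\mathit{one}_j$ set the bits of $n$, and $\mathit{in}_a$ and $\mathit{out}_a$ act as before.
This test is true in $\cl_M(E)$ iff $\omega$ holds on $(E,I)$.
Lemma~\ref{l:aux} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:np}]
Assume $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, or equivalently $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
Then $\Sigma_2^P\subseteq\mathrm{NP/poly}$.
For Boolean programs, the set $K$ from the $\SHIF$ case is in $\Sigma_2^P$: guess $F$ if the relation is $\ws$, and make one entailment check.
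The length of $w$ is determined by $y$, so we may append the advice to $y$.
The NP case of Lemma~\ref{l:gate} then applies, and the same construction gives a faithful modular translation of polynomial size.

For the converse, let $V$ be the edge set of the complete graph on $n$ vertices.
Let $C$ be a Boolean concept of polynomial size that can be satisfied, by a choice of auxiliary names, iff the true names $S_z$ form a Hamiltonian cycle.
For $\Ont=\{C(t)\}$, we have $f^*_\Ont(X)=1$ iff the graph $X$ is Hamiltonian.

Take a simulation $(\Ont',\Prog')$ of polynomial size and multiplicity.
Use as advice $\Ont'$, the set $\mathcal M$ and the reducts $\Prog'^M$ for $M\in\mathcal M$.
By Lemma~\ref{l:extract}, $X$ is not Hamiltonian iff for each $M\in\mathcal M$ some $N\subsetneq M$ is a model of $\Prog'^M\cup X$.
Guess these sets $N$ and check that they contain $X$.
For each rule with head outside $N$, guess a body atom outside $N$, or a body DL-atom together with a certificate of non-entailment.
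This places non-Hamiltonicity in NP/poly, so $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
\end{proof}

\end{document}
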